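\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\attn}{\mathrm{Attn}}
\newcommand{\ff}{\mathrm{FF}}
\newcommand{\tf}{\mathrm{TF}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\bm{1}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mI}{\bm{I}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
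\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\reg}[1]{\mathsf{#1}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}

\title{On the Expressive Power of Timestep Encoding:\\
Two Step Sizes per Loop Make Almost Every\\ Looped Transformer an Optimal Approximator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Looped Transformers reuse one block, and rescaling that block at each loop improves them in practice. How much of the power lost to weight tying can such rescaling restore? We show that, measured by approximation rates, it restores all of it, even if the block is never trained. Freeze a softmax--ReLU block at almost any weights, and let only two scalar step sizes per loop depend on the target. With $r$ loops and $B$-bit step sizes, $\log r\lesssim B\le r$, this model uniformly approximates every continuous permutation-equivariant function of $N$ tokens in $[0,1]^d$ at resolution $(rB)^{-1/(Nd)}$. No fixed-width Transformer with $r$ independent layers of $B$-bit weights does better by more than a constant factor. At $B=r$, the exponent is twice what tied weights or a fixed-size timestep network can reach with weights of magnitude up to $\exp(\mathrm{poly}(r))$. The proof treats attention and the feed-forward layer as the two inputs of a control system.
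\end{abstract}

\section{Introduction}
A Looped Transformer applies the same block many times~\citep{dehghani}. This separates the amount of computation from the number of parameters, which has made the architecture useful for emulating algorithms~\citep{giannouloop} and for latent reasoning~\citep{geiping}. The price is that different depths cannot use different weights.

\citet{xusato} studied this price through function approximation. They proved an approximation rate for a block of fixed size and traced part of the error to weight tying. As a remedy, they proposed multiplying the sub-layer outputs by scaling parameters that depend on the timestep. They showed that a specially built feed-forward layer can then memorize a table exactly, and they observed clear gains in experiments. They did not determine the approximation rate of the modulated model, or how it compares with a Transformer whose layers are all different.

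One might expect a large gap to remain, since rescaling changes the length of an update and leaves the maps that produce it untouched. We prove that there is no gap in the rate. Each scaling vector can be replaced by one scalar, and the block can be a random initialization that is never changed.

We make two contributions.
\begin{itemize}
\item For every block outside an algebraic hypersurface, two $B$-bit step sizes per loop achieve resolution $(rB)^{-1/(Nd)}$ in the uniform norm (Theorem~\ref{thm:main}). The block, embedding and readout are the same for all targets, accuracies and sequence lengths. The construction tolerates rounding errors, and precision logarithmic in $r$ is enough for universality.
\item This rate is optimal even among untied Transformers. A plain loop, or a loop whose scaling parameters come from a fixed-size network, is limited to half the best exponent (Section~\ref{sec:lower}).
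\end{itemize}

\section{Background}
\textbf{Notations:} The norm $\|\cdot\|$ of a vector or matrix is its largest entry in absolute value, and $\|f\|_\infty=\sup_{\mX}\|f(\mX)\|$. The columns of $\mX\in\R^{m\times N}$ are its tokens, and $\bar\vx$ is their mean. We write $[\vc]$ for the sequence whose tokens all equal $\vc$, and $\sigma$ for the ReLU. The input has $D=Nd$ real coordinates.

\subsection{Transformer Architecture}
We use the block analyzed by \citet{yun} and \citet{xusato}, with embedding dimension $m$, $h$ heads of size $s$, and feed-forward width $q$:
\begin{align*}
\attn(\mX)&=\sum_{i=1}^h\mW_O^i\mW_V^i\mX\,\mathrm{softmax}\big[(\mW_K^i\mX)^\top\mW_Q^i\mX\big],\\
\ff(\vx)&=\mW_2\,\sigma(\mW_1\vx+\vb_1)+\vb_2 .
\end{align*}
The softmax acts on columns and $\ff$ acts on each token. As in those analyses, there is no layer normalization. We never replace the softmax by a hardmax.

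\subsection{Looped Transformer with Step Sizes}
A \emph{schedule} of length $r$ is a sequence $\gamma=(\alpha_t,\beta_t)_{t=1}^r$ of numbers in $[-1,1]$. It defines
\[
\tf_{\alpha,\beta}=(\id+\beta\,\ff)\circ(\id+\alpha\,\attn),
\qquad
\tf_\gamma=\tf_{\alpha_r,\beta_r}\circ\cdots\circ\tf_{\alpha_1,\beta_1}.
\]
The model is $\mathcal L_2\circ\tf_\gamma\circ\mathcal L_1$, where $\mathcal L_1$ and $\mathcal L_2$ are token-wise affine maps. The plain Looped Transformer has $\alpha_t=\beta_t=1$. \citet{xusato} use a vector in place of each scalar, and in their experiments a small network generates these vectors from a sinusoidal encoding of $t$. Scalar residual gates appear in \citet{rezero}.

\subsection{Theoretical Analysis on Expressive Power}
Table~\ref{tab:comparison} lists the closest results.

\begin{table}[t]
\centering\small
\caption{Approximation with $r$ layers or loops of fixed width, in input dimension $D$. The error is governed by the modulus of continuity of the target at the stated resolution.}
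\label{tab:comparison}
\medskip
\begin{tabular}{lllcc}
\toprule
Paper & Model & Weights & Norm & Resolution\\
\midrule
\citet{yarotsky18} & Untied ReLU network & Designed & $L^\infty$ & $r^{-2/D}$\\
\citet{zhang} & One ReLU module & Designed & $L^\infty$ & $r^{-1/D}$\\
\citet{liang} & $J$ ReLU modules & Designed & $L^\infty$ & $(Jr)^{-1/D}$\\
\citet{cuchiero} & Controlled ODE & Generic & Finite sets & No rate\\
\citet{xusato} & Looped Transformer & Designed & $L^p$ & $r^{-1/(D+d+1)}$\\
This paper & Looped Transformer with step sizes & Generic & $L^\infty$ & $(rB)^{-1/D}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Rates for Tied and Untied Networks}
For ReLU networks, the optimal resolution is $r^{-2/D}$ without weight tying~\citep{yarotsky18}. A single repeated module attains $r^{-1/D}$~\citep{zhang}. \citet{liang} prove the sharp law $(Jr)^{-1/D}$ for $J$ stored modules, so in their model the untied rate requires $J\asymp r$ modules. Other recent work lets one ReLU recurrence serve all running times~\citep{abadie,alltime}. Each of these constructions writes a decoder into the weights. We have to obtain the decoder from weights that we do not choose.

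\paragraph{Frozen Weights and Control}
\citet{giannounorm} show that tuning the normalization parameters of a random network can reproduce a smaller network. They use independent random layers and one gain per neuron. The closest idea to ours is due to \citet{cuchiero}, who show that a few generic vector fields with scalar controls interpolate finite data sets. Control theory also yields universality for residual flows~\citep{lilinshen}, for a designed finite vocabulary of maps~\citep{cai}, and for Transformers with time-dependent weight matrices~\citep{geshkovski}. Our question is quantitative: \emph{can scalar controls on one generic block reach the optimal rate, in discrete time and at finite precision?}

\section{Approximation Rate Analysis}
\subsection{Preliminaries}
Let $\mathcal F_{\mathrm{PE}}$ be the set of continuous maps $f:[0,1]^{d\times N}\to[-1,1]^{d\times N}$ that commute with permutations of the tokens. The modulus of continuity of $f$ is
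\[
\omega_f(\delta)=\sup\{\|f(\mX)-f(\mX')\|:\|\mX-\mX'\|\le\delta\}.
\]
Since the domain is convex, $\omega_f(a\delta)\le\lceil a\rceil\,\omega_f(\delta)$ for $a>0$.

\begin{definition}[Noise]
A schedule is run with \emph{noise $\zeta$} if an arbitrary matrix of norm at most $\zeta$ is added to the state after each sub-layer.
\end{definition}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let $q\ge m\ge2d+7$ and $h,s\ge1$. For all block weights outside the zero set of a nonzero polynomial, there are $\vc\in\R^m$ and $\rho>0$ such that the maps
\[
\mathcal L_1(\vx)=\vc+\rho\,(\vx,\bm0),\qquad \mathcal L_2(\vz)=\rho^{-1}(\vz-\vc)_{1:d}
\]
have the following property. For every $N\ge2$ there is a constant $C$ such that, for all integers $r\ge2$ and $B$ with $C\log r\le B\le r$ and every $f\in\mathcal F_{\mathrm{PE}}$, some schedule $\gamma$ of length $r$ with entries in $2^{-B}\mathbb Z$ satisfies
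\[
\big\|\mathcal L_2\circ\tf_\gamma\circ\mathcal L_1-f\big\|_\infty\le C\big(\omega_f(\delta)+\delta\big),
\qquad \delta=(rB)^{-1/(Nd)} .
\]
The bound remains true when $\gamma$ is run with noise $2^{-B/2}$.
\end{theorem}

Some condition on the weights is necessary, since tokens never interact if all $\mW_O^i$ vanish. The condition we use is explicit (Lemma~\ref{lem:generic}). The two ends of the range of $B$ give the following.

\begin{corollary}[Universality of a random block]
If the weights are drawn from any distribution with a density, then almost surely the step sizes alone make the model dense in $\mathcal F_{\mathrm{PE}}$ for every $N\ge2$. The resolution is $(r\log r)^{-1/(Nd)}$ with $O(\log r)$-bit step sizes, and $r^{-2/(Nd)}$ with $r$-bit step sizes.
\end{corollary}

The theorem differs from the rate of \citet{xusato} in three ways.
\begin{itemize}
\item The target affects only the schedule.
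\item The error is uniform, including on sequences with repeated tokens, and the exponent rises from $1/((N+1)d+1)$ to $2/(Nd)$.
\item High precision is optional. Their construction uses numbers with polynomially many bits. Here $O(\log r)$ bits already give a better rate, and the noise allowance covers rounding of the weights and activations.
\end{itemize}

\subsection{Proof Sketch}
The complete proof is in Appendix~\ref{app:upper}. We embed all tokens in a small cloud around a point $\vc$, and use the step sizes to move the cloud along closed paths. Each path returns the cloud to $\vc$ in a deformed shape. These deformations do the computing.

\paragraph{Step 1. Steering the Cloud.}
To first order, attention applies a linear map to the mean token and leaves the deviations from the mean alone. Inside a linear region, the feed-forward layer acts affinely on both. We take attention together with two adjacent linear regions. For generic weights, these three motions generate the whole Lie algebra of affine maps of the mean and linear maps of the deviations. A controllability argument then produces every such pair near the identity with a bounded number of loops. The first-order part is matched \emph{exactly}, so the number of loops does not grow with the accuracy.

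\paragraph{Step 2. Building Gates.}
We move the center of the cloud onto the boundary between the two regions and take one feed-forward step. After linear corrections, this applies a ReLU. Regarding the rows $\reg y_1,\dots,\reg y_m$ of the rescaled state as registers, we obtain the following operations at a constant cost each.

\begin{definition}[Gates and programs]\label{def:gates}
A \emph{gate} is one of the maps
\[
\reg y_j\pe a,\qquad \reg y_j\leftarrow2^a\reg y_j,\qquad \reg y_j\pe a\,\reg y_i,\qquad
\reg y_j\pe a\,\bar{\reg y}_i,\qquad \reg y_j\pe a\,\sigma(\reg y_i)
\]
of $\R^{m\times N}$, where $i\ne j$, $|a|\le1$, and $\bar{\reg y}_i$ is the mean of row $i$. A \emph{program} is a sequence of gates. It is \emph{$\Lambda$-stable} if every contiguous part of it is $\Lambda$-Lipschitz.
\end{definition}

\paragraph{Step 3. Reversible Function Value Mapping.}
A program quantizes the tokens, computes an index for each token in its context, and looks up the value of $f$. The table consists of about $r$ numbers of about $B$ bits each. All gates are invertible, and clearing a register by repeated halving costs about $B$ gates. We therefore make the long loops of the program reversible, and clear registers only a constant number of times.

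\paragraph{Deriving the Approximation Rate.}
The first $O(B)$ loops shrink the cloud until the second-order terms of attention are negligible, and the last $O(B)$ loops enlarge it again. These two stages distort the cloud by bi-Lipschitz maps, which we absorb into the target. The table has order $rB$ entries, which gives the resolution $(rB)^{-1/D}$.

\section{From Rates to Architecture: What Timestep Encoding Provides}\label{sec:lower}
For $0<\kappa\le1$, let $\mathcal H_\kappa$ consist of the $f\in\mathcal F_{\mathrm{PE}}$ with $\omega_f(\delta)\le\delta^\kappa$ for all $\delta$. For a family $\mathcal M$ of maps, put
\[
\err(\mathcal M)=\sup_{f\in\mathcal H_\kappa}\inf_{F\in\mathcal M}\|F-f\|_\infty .
\]
Theorem~\ref{thm:main} gives $\err=O((rB)^{-\kappa/D})$. The lower bounds below adapt the entropy argument of \citet{kt} and the VC-dimension argument of \citet{yarotsky17}. They are proved in Appendix~\ref{app:lower}.

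\begin{theorem}\label{thm:lower}
Fix $N,d,\kappa$ and $a\ge1$. There is $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $|\mathcal M|\le2^b$ with $b\ge1$, then $\err(\mathcal M)\ge c\,b^{-\kappa/D}$.
\item[(b)] Let $r\ge2$, and let $\mathcal M$ be indexed by a subset of $\R^p$, $p\ge1$. Suppose that it is evaluated by a fixed sequence of at most $ar$ additions, multiplications, ReLUs and softmaxes of at most $a$ entries, with arbitrary real constants. If all values in the evaluation have magnitude at most $\exp(ar^a)$, then $\err(\mathcal M)\ge c\,(pr\log r)^{-\kappa/D}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lower}
Consider Transformers of fixed width with $r$ layers or loops, whose parameters have magnitude at most $\exp(\mathrm{poly}(r))$.
\begin{enumerate}
\item[(i)] With untied $B$-bit weights, $\err=\Omega((rB)^{-\kappa/D})$.
\item[(ii)] With untied real weights, $\err=\Omega((r^2\log r)^{-\kappa/D})$.
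\item[(iii)] With tied real weights, $\err=\Omega((r\log r)^{-\kappa/D})$. This remains true if scaling vectors are generated from a fixed bounded encoding of $t$ by a trainable ReLU or SiLU network of fixed size.
\end{enumerate}
\end{corollary}

By (i), Theorem~\ref{thm:main} is optimal up to a constant at every precision in its range. By (ii), more than $r$ bits can gain at most a logarithmic factor. By (iii), telling the block the current timestep does not improve the exponent. The improvement comes from target-dependent information that enters at every loop, and two scalars per loop carry enough of it.

\section{Conclusion}
A frozen generic block with two step sizes per loop has the same worst-case approximation rate as a fully untied Transformer of fixed width. The result concerns expressivity only. We do not show that training finds these schedules, and the constant $C$ depends on the block and on $N$ and may be large. Our gates use the kink of the ReLU, so smooth activations and normalized blocks need a further argument. We also do not remove the bound on magnitudes in Corollary~\ref{cor:lower}(ii) and (iii). Without it, the general VC-dimension bounds for exponential gates are quadratic in the number of operations~\citep{km,dooley}, which is too weak to match our rates.

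\appendix
\section{Proofs for Theorem~\ref{thm:main}}\label{app:upper}
The theorem follows from three lemmas. In the first two, the weights are generic in the sense of Lemma~\ref{lem:generic}. The point $\vc$ and the constants $C_1\ge1$ and $\rho\in(0,1]$ depend only on the weights.

\begin{lemma}[Gates]\label{lem:gates}
For every gate $\Gamma$ and every $0<\epsilon\le1/C_1$, there is a schedule of length at most $C_1$ with the following property. If $\epsilon\|\mY\|\le1/C_1$, then the schedule, run with noise $\epsilon^2$, sends $[\vc]+\epsilon\mY$ to $[\vc]+\epsilon\mY'$ with
\[
\|\mY'-\Gamma(\mY)\|\le C_1\epsilon\,(1+\|\mY\|^2).
\]
\end{lemma}

\begin{lemma}[Change of scale]\label{lem:zoom}
Let $E\ge1$ be an integer and $\epsilon=2^{-E}\rho$. There are two schedules of length at most $C_1E$ which act, for $\|\mY\|\le4$, as
\[
[\vc]+\rho\mY\mapsto[\vc]+\epsilon\,\Phi(\mY),
\qquad
[\vc]+\epsilon\mY\mapsto[\vc]+\rho\,\Psi(\mY).
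\]
Here $\Phi-\id$ and $\Psi-\id$ vanish at $\bm 0$ and are $\frac14$-Lipschitz. Noise $\epsilon^2$ changes the values of $\Phi$ and $\Psi$ by at most $C_1(3/4)^E$.
\end{lemma}

\begin{lemma}[Program]\label{lem:program}
Let $N\ge2$ and $m\ge2d+7$. Let $J,k$ be integers with $1\le k\le J\le2^k$, and put $\delta_0=(Jk)^{-1/D}$. For every continuous equivariant $g:[-2,2]^{d\times N}\to[-2,2]^{d\times N}$, there is a $2^{O(k)}$-stable program $\Pi$ of $O(J)$ gates such that
\[
\|\Pi(\mY)\|\le3,\qquad \|\Pi(\mY)-(g(\mX),\bm0)\|=O\big(\omega_g(\delta_0)+\delta_0\big)
\]
whenever $\|\mY\|\le2$ and $\mX$ consists of the first $d$ rows of $\mY$. The implied constants depend only on $N,d,m$.
\end{lemma}

We will use two properties of a $\Lambda$-stable program with $n$ gates. If errors are inserted between the gates, the state changes by at most $\Lambda$ times the sum of their norms. This follows by removing the errors one at a time, starting from the last. Since a gate moves the origin by at most $1$, it also follows that all states on input $\mY$ have norm at most $\Lambda(\|\mY\|+n)$.

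\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $J,k$ as in Lemma~\ref{lem:program}, to be fixed below. Choose $\Lambda=2^{O(k)}$, independent of $g$, that bounds each of the following: the stability constant, the number of gates, $1/\delta_0$, and two plus the norm of every state of the program on inputs of norm at most $2$. Let $E$ be the least positive integer for which $\xi=(3/4)^E$ satisfies
\begin{equation}\label{eq:E}
2C_1\xi\Lambda^5\le1 .
\end{equation}
Then $E=O(k)$ and $\epsilon=2^{-E}\rho\le\xi$.

\paragraph{Correcting the Target.}
Let $\phi(\mX)$ and $\psi(\mX)$ be the first $d$ rows of $\Phi(\mX,\bm0)$ and $\Psi(\mX,\bm0)$. These maps are equivariant and injective. By the contraction principle they have $\frac43$-Lipschitz inverses on the ball of radius $3$. The inverses fix $\bm 0$ and are equivariant by uniqueness. With $\mathrm{clip}$ the entrywise projection onto $[0,1]$, define
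\[
g=\psi^{-1}\circ f\circ\mathrm{clip}\circ\phi^{-1}\quad\text{on }[-2,2]^{d\times N}.
\]
Then $\|g\|_\infty\le\frac43$, $\omega_g\le3\omega_f$, and $\psi\circ g\circ\phi=f$ on $[0,1]^{d\times N}$. Let $\Pi$ be the program for $g$. Our schedule consists of the first schedule of Lemma~\ref{lem:zoom}, then the schedules of Lemma~\ref{lem:gates} for the gates of $\Pi$, and then the second schedule of Lemma~\ref{lem:zoom}.

\paragraph{Deriving the Approximation Error.}
Run this schedule with noise $\epsilon^2$. We compare the rescaled state with the exact run of $\Pi$ on $\Phi(\mX,\bm0)$, whose norm is at most $\frac54$. The initial difference is at most $C_1\xi$. As long as the difference is at most $1$, Lemma~\ref{lem:gates} applies by \eqref{eq:E}, and each gate adds an error of at most $C_1\xi\Lambda^2$. By induction, the difference never exceeds
\[
\Lambda\big(C_1\xi+\Lambda\cdot C_1\xi\Lambda^2\big)\le1/\Lambda\le\delta_0\le1 .
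\]
The state entering $\Psi$ therefore has norm at most $4$ and lies within $O(\omega_f(\delta_0)+\delta_0)$ of $(g(\phi(\mX)),\bm0)$. The map $\Psi$ is $\frac54$-Lipschitz, and noise changes its value by at most $C_1\xi\le\delta_0$. Hence the output is within $O(\omega_f(\delta_0)+\delta_0)$ of $f(\mX)$.

\paragraph{Counting Loops and Bits.}
For some constant $C_2\ge1$, the schedule has length at most $C_2J$ and tolerates noise $\epsilon^2\ge2^{-C_2k}$. Set $J=\lfloor r/(4C_2)\rfloor$ and $k=\lfloor B/(4C_2)\rfloor$. If $C$ is large, then $C\log r\le B\le r$ implies $1\le k\le J\le2^k$ and $\delta_0=O(\delta)$. The length is at most $r$, and the tolerated noise is at least $2^{-B/4}$.

All states stay in a fixed bounded set, on which $\attn$ and $\ff$ are bounded. Rounding the step sizes to multiples of $2^{-B}$ therefore acts as additional noise $O(2^{-B})$. For large $C$ we have $2^{-B/2}+O(2^{-B})\le2^{-B/4}$, so the error bound applies to the rounded schedule run with noise $2^{-B/2}$. Finally, append loops with zero step sizes to reach length $r$. Their noise changes the output by at most $2r2^{-B/2}/\rho\le1/r\le\delta$.
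\end{proof}

\subsection{Step 1. Steering the Cloud}
In Steps 1 and 2, all constants depend only on the weights. In particular they are independent of $N$. An \emph{attention step} is a loop with $\beta=0$, and a \emph{feed-forward step} is a loop with $\alpha=0$.

Put $\mV=\sum_i\mW_O^i\mW_V^i$. For $\mX=[\vc']+\mZ$ we have
\[
\attn(\mX)=[\mV\vc']+\sum_i\mW_O^i\mW_V^i\mZ\bm S_i,
\]
where column $n$ of $\bm S_i$ is the softmax over $j$ of $(\mW_K^i\mZ_{:,j})^\top\mW_Q^i(\vc'+\mZ_{:,n})$. The softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. So for bounded $\vc'$ and $\mZ$, each column of $\bm S_i$ is an $O(1)$-Lipschitz function of $\mZ$ with values in $\ell^1$, and it is uniform at $\mZ=\bm0$. By the product rule,
\begin{equation}\label{eq:lin}
\attn(\mX)-[\mV\bar\vx]\ \text{ has norm $O(\|\mZ\|^2)$ and derivative of norm $O(\|\mZ\|)$.}
\end{equation}

Let $G$ be the group of triples $(\mM,\vv;\mL)$ with $\mM,\mL\in\mathrm{GL}_m(\R)$ and $\vv\in\R^m$, acting on sequences by
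\[
\mX\mapsto[\mM\bar\vx+\vv]+\mL(\mX-[\bar\vx]).
\]
We view $G$ as the group of block-diagonal matrices with blocks $\left(\begin{smallmatrix}\mM&\vv\\0&1\end{smallmatrix}\right)$ and $\mL$. Its Lie algebra $\mathfrak g$ consists of arbitrary triples, with $0$ in place of the corner entry $1$.

Let $\vw_j^\top$ be the rows of $\mW_1$ and $\vu_j$ the columns of $\mW_2$. Where the set of active neurons is $S$, we have $\ff(\vx)=\mA_S\vx+\vb_S$ with $\mA_S=\sum_{j\in S}\vu_j\vw_j^\top$ and $\vb_S=\vb_2+\sum_{j\in S}(\vb_1)_j\vu_j$. Define elements of $\mathfrak g$ by
\[
P_0=(\mV,\bm0;\bm0),\qquad P_S=(\mA_S,\vb_S;\mA_S).
\]
An attention step acts as $1+\alpha P_0$, up to the error in \eqref{eq:lin}. A feed-forward step acts exactly as $1+\beta P_S$ if all tokens have active set $S$.

\begin{lemma}\label{lem:generic}
The following hold for all weights outside the zero set of a nonzero polynomial.
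\begin{enumerate}
\item[(G1)] The vectors $\vw_1,\dots,\vw_m$ are independent. At the point $\vx^0$ where the first $m$ pre-activations vanish, no other pre-activation vanishes.
\item[(G2)] $\vw_1^\top\mV\vx^0\ne0$ and $\vw_1^\top\vu_1\ne0$.
\item[(G3)] For every $S\supseteq\{1,\dots,m\}$, the elements $P_0,P_S,P_{S\setminus\{1\}}$ generate $\mathfrak g$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cramer's rule, (G1) and (G2) ask that finitely many nonzero polynomials do not vanish. For (G3), fix $S$. It is enough to find one choice of weights at which some iterated brackets form a basis of $\mathfrak g$, because their determinant is a polynomial in the weights. We use the eigenvalue argument of \citet{kuranishi}.

Let $\mA=\mathrm{diag}(3,3^2,\dots,3^m)$ and $\mV=\one\one^\top$, which one head of size one can realize. Let $\vw_1=\one$, let $\vw_2,\dots,\vw_m$ be a basis of $\one^\perp$, and let $\mW$ be the matrix with these rows. Take $\vu_1,\dots,\vu_m$ to be the columns of $\mA\mW^{-1}$, so that $\vu_1=\mA\one/m$. Take $\vu_j=\bm0$ for $j>m$, $\vb_1=\bm0$ and $\vb_2=-\mA\one$. After moving the origin to $\one$, which is an automorphism of $\mathfrak g$,
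\[
P_S=(\mA,\bm0;\mA),\qquad P_0=(\one\one^\top,m\one;\bm0).
\]
The operator $[P_S,\cdot]$ has eigenvalue $3^i-3^j$ on $(\ve_i\ve_j^\top,\bm0;\bm0)$ and eigenvalue $3^i$ on $(\bm0,\ve_i;\bm0)$. The nonzero numbers in this list are distinct, by uniqueness of balanced ternary expansions. The element $P_0$ has a nonzero component along each of these eigenvectors. Applying polynomials in $[P_S,\cdot]$ to $P_0$, we find that the generated algebra contains all $(\bm0,\ve_i;\bm0)$ and all $(\ve_i\ve_j^\top,\bm0;\bm0)$ with $i\ne j$. The off-diagonal matrix units generate $\mathfrak{sl}_m$, and $\mathrm{tr}\,\mV\ne0$. So the algebra contains every $(\mM,\vv;\bm0)$.

It then contains $(\bm0,\bm0;\mA)$ and $(\bm0,\bm0;\vu_1\vw_1^\top)$. The matrix $\vu_1\vw_1^\top$ has no zero entry and $\mathrm{tr}\,\mA\ne0$, so the same argument yields every $(\bm0,\bm0;\mL)$.
\end{proof}

Fix such weights. Choose $\vc^*$ near $\vx^0$ so that pre-activation $1$ is zero, pre-activations $2,\dots,m$ are positive, the others are nonzero, and $\vw_1^\top\mV\vc^*\ne0$. The hyperplane of neuron $1$ cuts a small ball around $\vc^*$ into open halves $U_+$ and $U_-$, with active sets $S$ and $S\setminus\{1\}$. We use the subscripts $\pm$ for these two sets. On this ball,
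\begin{equation}\label{eq:kink}
\ff(\vx)=\mA_-\vx+\vb_-+\vu_1\,\sigma\big(\vw_1^\top(\vx-\vc^*)\big).
\end{equation}
Fix a small $\tau$ with the sign of $\vw_1^\top\mV\vc^*$, so that
\[
\vc:=e^{-\tau\mV}\vc^*\in U_-,\qquad \vc^+:=e^{\tau\mV}\vc^*\in U_+ .
\]

\begin{lemma}\label{lem:steer}
There are neighborhoods $\mathcal U$ of $1\in G$ and $U_0$ of $\vc$ with the following property. Every $g\in\mathcal U$ has a schedule of length $O(1)$ which, run with noise $\zeta$, acts as
\[
[\vc']+\mZ\ \mapsto\ g([\vc']+\mZ)+O(\|\mZ\|^2+\zeta)
\]
for all $\vc'\in U_0$ and all $\|\mZ\|,\zeta$ below a fixed threshold. Without noise, the map is smooth there, and its derivative is within $O(\|\mZ\|)$ of that of $g$. All constants are uniform in $g$ and $\vc'$.
\end{lemma}

\begin{proof}
Put $Q_1=P_0$, $Q_2=P_-$ and $Q_3=e^{-2\tau P_0}P_+e^{2\tau P_0}$. The algebra they generate contains $P_0$, so it is invariant under conjugation by $e^{2\tau P_0}$. It therefore contains $P_+$, and equals $\mathfrak g$ by (G3).

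Let $n=\dim G$ and $\eta_0>0$. We claim that for suitable indices, the map
\[
\Theta(\bm t)=e^{t_nQ_{i_n}}\cdots e^{t_1Q_{i_1}}
\]
has rank $n$ at some $\bm t^0\in(-\eta_0,\eta_0)^n$. This is the argument of \citet{krener}. Suppose that a product of $j<n$ factors has rank $j$ at some point, so that its local image is a $j$-dimensional submanifold. If the three vector fields $g\mapsto Q_ig$ were tangent to it everywhere, all their brackets would be too. This is impossible, since the brackets span the tangent space of $G$. So some $Q_i$ is not tangent at some point, and multiplying by $e^{tQ_i}$ on the left raises the rank to $j+1$.

The map $\Xi(\bm t)=\Theta(\bm t^0)^{-1}\Theta(\bm t)$ is thus a diffeomorphism from a small closed ball around $\bm t^0$ onto a neighborhood of $1$. It is a product of $2n$ factors $e^{tQ_i}$ with $|t|<\eta_0$. Expand each $e^{tQ_3}$ as $e^{-2\tau P_0}e^{tP_+}e^{2\tau P_0}$, and follow a constant sequence $[\vc']$ along the product. If $\eta_0$ and $U_0$ are small, its token stays close to $\vc$ during every $P_-$ factor and close to $\vc^+$ during every $P_+$ factor. In particular it stays in fixed compact subsets of $U_-$ and $U_+$, respectively.

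Now replace each factor $e^{tP}$ by $(1+tP/\ell)^\ell$. As $\ell\to\infty$, the resulting map converges to $\Xi$ in $C^1$, and all partial products converge uniformly. Fix $\ell$ large. By the inverse function theorem, the image still contains a neighborhood $\mathcal U$ of $1$. The token still keeps a fixed distance from the boundary of $U_\pm$ at each $P_\pm$ factor.

Read each factor as an attention step or a feed-forward step. We compare the true state with the partial product applied to $[\vc']+\mZ$, by induction over the boundedly many steps. If $\|\mZ\|$ and $\zeta$ are small, all tokens lie in the correct region at each feed-forward step, so that step is exact. Each attention step obeys \eqref{eq:lin}. This gives both estimates.
\end{proof}

\subsection{Step 2. Building Gates}
Let $\Gamma$ be Lipschitz and positively homogeneous. We say that a schedule \emph{implements} $\Gamma$ if it sends $[\vc]+\mZ$ to $[\vc]+\Gamma(\mZ)+O(\|\mZ\|^2+\zeta)$ for small $\|\mZ\|$ and small noise $\zeta$. Concatenation implements composition.

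\begin{proof}[Proof of Lemma~\ref{lem:gates}]
For the gate $\reg y_j\pe a$, apply Lemma~\ref{lem:steer} to the translation by $\epsilon a\ve_j$. The other gates are positively homogeneous. It suffices to implement them with uniformly bounded lengths and constants, and then to take $\mZ=\epsilon\mY$ and $\zeta=\epsilon^2$.

\emph{Linear gates.} The elements of $G$ that fix $[\vc]$ and have $\det\mM,\det\mL>0$ form a connected group. In centered coordinates they act as
\begin{equation}\label{eq:linear}
\mZ\mapsto[\mM\bar\vz]+\mL(\mZ-[\bar\vz]).
\end{equation}
A connected group is the increasing union of the powers of any open neighborhood of its identity. Every compact family of maps \eqref{eq:linear} therefore consists of products of boundedly many elements of $\mathcal U$ that fix $[\vc]$, and is implemented uniformly. This covers the three linear types of gate. For $\reg y_j\pe a\bar{\reg y}_i$, take $\mM=\mI+a\ve_j\ve_i^\top$ and $\mL=\mI$.

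\emph{One nonlinear map.} Put $\bm T_\pm=(\mI\pm\tau\mV/\ell)^\ell$. Take $\ell$ large and $\beta\ne0$ small. Then
\[
\vc'=\bm T_+^{-1}\vc^*,\qquad \vc''=\bm T_-\big(\vc^*+\beta\,\ff(\vc^*)\big)
\]
are as close to $\vc$ as we wish. Use Lemma~\ref{lem:steer} to translate the center from $\vc$ to $\vc'$. Take $\ell$ attention steps of size $\tau/\ell$, which bring it exactly to $\vc^*$. Take one feed-forward step of size $\beta$ and $\ell$ attention steps of size $-\tau/\ell$, and translate from $\vc''$ back to $\vc$. By \eqref{eq:lin} and \eqref{eq:kink}, this schedule implements the token-wise map
\begin{equation}\label{eq:bend}
\vz\mapsto\vz+\tilde\vu\,\sigma(\vw_1^\top\vz),\qquad \tilde\vu=\beta(\mI+\beta\mA_-)^{-1}\vu_1,
\end{equation}
composed on both sides with maps of the form \eqref{eq:linear}. We can implement the inverses of those two maps, and hence \eqref{eq:bend} itself.

By (G2), $\lambda=\vw_1^\top\tilde\vu$ satisfies $0<|\lambda|<1$ for small $\beta$. Conjugate \eqref{eq:bend} by a matrix of positive determinant whose $i$th column is $\tilde\vu/\lambda$ and whose other columns span $\vw_1^\perp$. The result is
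\[
F_i:\quad\reg y_i\leftarrow\reg y_i+\lambda\,\sigma(\reg y_i).
\]
To obtain $F_i^{-1}$, conjugate $F_i$ by the map that negates register $i$ and one other register, and then divide register $i$ by $1+\lambda$.

\emph{The ReLU gate.} Apply, in this order,
\[
F_i,\qquad \reg y_j\pe(a/\lambda)\,\reg y_i,\qquad F_i^{-1},\qquad \reg y_j\me(a/\lambda)\,\reg y_i .
\]
The net effect is $\reg y_j\pe a\,\sigma(\reg y_i)$. The linear maps involved lie in a compact family as $a$ ranges over $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zoom}]
The argument is that of Koenigs linearization. Let $H_\downarrow$ and $H_\uparrow$ be the noiseless maps, in centered coordinates, of the schedules that implement $\mZ/2$ and $2\mZ$. They fix $\bm 0$. By Lemma~\ref{lem:steer}, their derivatives are $\frac12(\id+O(\|\mZ\|))$ and $2(\id+O(\|\mZ\|))$. Repeat each schedule $E$ times, so that
\[
\Phi(\mY)=\epsilon^{-1}H_\downarrow^{\circ E}(\rho\mY),\qquad
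\Psi(\mY)=\rho^{-1}H_\uparrow^{\circ E}(\epsilon\mY).
\]
For small $\rho$, the $j$th iterates have norms at most $8\rho\,2^{-j}$ and $8\rho\,2^{j-E}$, respectively. Indeed, each of these sequences sums to at most $16\rho$, so inductively the correction factors multiply to $1+O(\rho)\le2$. The chain rule then gives $D\Phi,D\Psi=\id+O(\rho)$, uniformly in $E$. This proves the Lipschitz bound for small $\rho$.

On the ball of radius $9\rho$, the maps $H_\downarrow$ and $H_\uparrow$ are $\frac34$-Lipschitz and $3$-Lipschitz. Noise $\epsilon^2$ therefore moves the two orbits by $O(\epsilon^2)$ and $O(3^E\epsilon^2)$. Both amounts are $O(\rho^2)$, so the noisy orbits stay in this ball. Dividing by $\epsilon$ and by $\rho$, respectively, gives the bound $O((3/4)^E)$.
\end{proof}

\subsection{Step 3. Reversible Function Value Mapping}
We combine bit extraction~\citep{bmm}, blockwise coding of increments~\citep{yarotsky18}, and uncomputation~\citep{bennett}. Sorted token IDs and padding of the table by dummy indices follow \citet{xusato}. Shifted grids for uniform error appear in \citet{yarotsky18} and \citet{liang}. Constants now depend on $N,d,m$.

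\begin{proof}[Proof of Lemma~\ref{lem:program}]
With $O(1)$ gates at each end, we may rescale so that $g$ maps $[0,1]^{d\times N}$ into itself. We first allow $O(1)$ \emph{erasures}, each of which sets a register to zero, and remove them at the end. We use inputs $\reg x_1,\dots,\reg x_d$, outputs $\reg y_1,\dots,\reg y_d$, and seven work registers $\reg z,\reg u,\reg v,\reg I,\reg e,\reg o,\reg t$. Start by erasing every row except the inputs.

\paragraph{Two Subroutines.}
Every gate is $2$-Lipschitz, so any $O(k)$ gates form a $2^{O(k)}$-stable program. This covers multiplication of a register by any positive factor $2^{\pm O(k)}$.

Next, let $\varphi(t)=a_0+\sum_la_l\,\sigma(t-b_l)$ have $O(J)$ terms, with all $|a_l|,|b_l|\le H$ and $1\le H=2^{O(k)}$. To perform $\reg v\pe\varphi(\reg u)$, first divide $\reg u$ by $H$ and $\reg v$ by $H^2$. Add $a_0/H^2$ to $\reg v$, and for each $l$ apply
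\[
\reg u\me b_l/H,\qquad \reg v\pe(a_l/H)\,\sigma(\reg u),\qquad \reg u\pe b_l/H .
\]
Then undo the two scalings. We call this a \emph{lookup}. It has $O(J)$ gates. Its middle part is $O(J)$-stable, since $\reg u$ is only translated. As $J\le2^k$, a lookup is $2^{O(k)}$-stable. A fixed $\varphi$ needs only $O(1)$ gates. We write $\chi(t)=\sigma(t)-\sigma(t-1)$ for clipping to $[0,1]$.

\paragraph{Token-wise Quantization.}
Let $K=\lfloor(Jk)^{1/D}\rfloor$ and $R=2K+2$. Since $N\ge2$ and $k\le J$,
\begin{equation}\label{eq:sizes}
R^d=O(J),\qquad R^D=O(Jk),\qquad 1/K\le2\delta_0 .
\end{equation}
Cut $[0,1]$ into $K(D+1)$ equal intervals and color them cyclically with $D+1$ colors. For each color $\nu$, define two continuous piecewise linear functions. The staircase $\mathrm{st}_\nu$ starts at $0$, rises by $1$ on the middle third of each interval of color $\nu$, and is constant elsewhere. The bump $\mathrm{bp}_\nu\ge0$ equals $1$ on those middle thirds and vanishes outside the interiors of the intervals of color $\nu$. Put
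\[
\pi_\nu(\mX)=\sum_{i,n}\mathrm{bp}_\nu(\mX_{i,n}).
\]
Since $\mX$ has only $D$ entries, $\pi_\nu(\mX)=0$ for some $\nu$. Whenever $\pi_\nu(\mX)<1$, each $\mathrm{st}_\nu(\mX_{i,n})$ is an integer in $[0,K]$ within distance $1$ of $K\mX_{i,n}$.

We run the next three stages once for each color $\nu$ and each output row $i$. In the first two, the values we describe are those obtained when $\pi_\nu(\mX)<1$. The stability bounds hold on all states.

\paragraph{Contextual Mapping.}
With $d$ lookups, put the token ID $\sum_{l=1}^dR^{d-l}\,\mathrm{st}_\nu(\reg x_l)$ into $\reg z$, and add $\reg z$ to $\reg I$. For a given token, let $z^{(1)}\ge\dots\ge z^{(N-1)}$ be the IDs of the other tokens. For $j=1,\dots,N-1$, multiply $\reg I$ by $R^d$, repeat the following six operations $R^d$ times, and then add $R^d$ back to $\reg z$:
\begin{gather*}
\reg u\pe\chi(\reg z),\qquad \reg v\pe N\bar{\reg u}-\reg u,\qquad \reg I\pe\chi(\reg v-j+1),\\
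\reg v\me N\bar{\reg u}-\reg u,\qquad \reg u\me\chi(\reg z),\qquad \reg z\me1 .
\end{gather*}
In repetition $l$, the register $\reg v$ counts the other tokens with ID at least $l$. So $\reg I$ grows by $1$ exactly when $z^{(j)}\ge l$, and the repetitions add $z^{(j)}$ in total. At the end, $\reg u=\reg v=0$. The register $\reg I$ holds an integer $I<R^D$ whose base-$R$ digits list the quantized token, followed by the other quantized tokens in sorted order.

By \eqref{eq:sizes}, this takes $O(J)$ gates. On an arbitrary state, one repetition restores $\reg u$ and $\reg v$, translates $\reg z$, and adds an $O(1)$-Lipschitz function of these three rows to $\reg I$. Each run of repetitions is therefore $O(J)$-stable.

\paragraph{Function Value Mapping.}
Fold a digit $a\in\{0,\dots,R-1\}$ to $\min(a,R-1-a)/K\in[0,1]$. For an integer $I\ge0$, let $\hat\mX(I)$ be the matrix filled column by column with the folds of the last $D$ base-$R$ digits of $I$, most significant first. Adding $1$ to $I$ changes each digit by $0$ or $1$ modulo $R$. Hence $\|\hat\mX(I+1)-\hat\mX(I)\|\le1/K$. Define
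\[
\eta=\omega_g(1/K)+1/K,\qquad T(I)=\big\lfloor g(\hat\mX(I))_{i,1}/\eta\big\rfloor,\qquad
e(I)=T(I)-T(I-1)+1\in\{0,1,2\}.
\]
For the index $I$ held by token $n$, the matrix $\hat\mX(I)$ is within $1/K$ of a permutation of $\mX$ that puts token $n$ first. Equivariance gives
\begin{equation}\label{eq:table}
|\eta\,T(I)-g(\mX)_{i,n}|\le2\eta .
\end{equation}
Write $I=pk+o$ with $0\le o<k$. Then $T(I)=T(pk)-o+\sum_{l=1}^oe(pk+l)$. Three lookups from $\reg I$ set
\[
\reg e=\sum_{l=1}^ke(pk+l)\,4^{-l},\qquad \reg o=o,\qquad \reg t=T(pk)-o .
\]
These are valid lookups. Each value is an affine function of $I$ on each of the $O(J)$ blocks of $k$ consecutive integers, and its linear interpolation has slopes and breakpoints bounded by a polynomial in $J$.

Let $\mathrm{dg}(t)=\chi(3t-2)+\chi(3t-5)$, which equals $a$ on $[a,a+\frac23]$ for $a=0,1,2$. Repeat the following $k$ times:
\begin{gather*}
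\reg e\leftarrow4\reg e,\qquad \reg u\pe\mathrm{dg}(\reg e),\qquad \reg e\me\reg u,\qquad \reg o\me1,\\
\reg t\pe\sigma(\reg u+2\reg o)-\sigma(2\reg o),\qquad
\reg v\leftarrow\reg v/4+\reg u,\qquad \reg u\me\mathrm{dg}(\reg v).
\end{gather*}
The term $\sigma(\reg u+2\reg o)$ is computed by adding $2\reg o$ to $\reg u$ and subtracting it afterwards. Each repetition starts with $\reg u=0$, $\reg e\in[0,\frac23]$ and $\reg v\in[0,\frac83]$. In repetition $l$, the first three operations move the digit $e(pk+l)$ from $\reg e$ to $\reg u$. The next two add it to $\reg t$ if $l\le o$, and add zero otherwise. The last two push the digit onto $\reg v$ and use that copy to clear $\reg u$, which restores the three conditions. After $O(k)$ gates, $\reg t=T(I)$.

\paragraph{Combining the Colors.}
Erase all work registers except $\reg t$, and apply
\[
\reg u\pe\chi(\eta\,\reg t),\qquad \reg v\pe\sum_{l=1}^d\mathrm{bp}_\nu(\reg x_l),\qquad
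\reg u\me N\bar{\reg v}+\reg y_i,\qquad \reg y_i\pe\sigma(\reg u).
\]
Then erase all work registers. This replaces $\reg y_i$ by the maximum of its old value and the candidate $\chi(\eta\reg t)-\pi_\nu(\mX)$. If $\pi_\nu\ge1$, the candidate is at most $0$, whatever $\reg t$ contains. If $\pi_\nu<1$, it is at most $g(\mX)_{i,n}+2\eta$ by \eqref{eq:table}. For a color with $\pi_\nu=0$, it is at least $g(\mX)_{i,n}-2\eta$. After all colors, the outputs thus lie in $[0,1]$ and are within $2\eta\le4(\omega_g(\delta_0)+\delta_0)$ of $g(\mX)$. Erase the inputs, add the outputs to them, and erase the outputs.

\paragraph{Removing the Erasures.}
The construction is a concatenation of $O(1)$ erasures and $O(1)$ programs, each of which is $2^{O(k)}$-stable and has $O(J)$ gates. Replace every erasure by $\ell$ halvings of the same register. Halvings are $1$-Lipschitz and fix the origin. So the resulting program is $2^{O(k)}$-stable and has states of norm $2^{O(k)}$, with bounds independent of $\ell$. The replacement changes the output by at most $2^{O(k)-\ell}$. For a suitable $\ell=O(k)$ this is at most $\delta_0\le1$, which proves both bounds in the lemma.
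\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $0<\Delta\le\frac12$, the grid of spacing $2\Delta$ in $[0,1]^{d\times N}$ splits into $n\ge(2\Delta)^{-D}/N!$ orbits $O_1,\dots,O_n$ under permutations of the tokens. For $\bm\xi\in\{\pm1\}^n$, let every entry of $f_{\bm\xi}(\mX)$ equal
\[
\frac12\sum_{j=1}^n\xi_j\,\sigma\big(\Delta-\mathrm{dist}(\mX,O_j)\big)^\kappa .
\]
Each summand is invariant and $\kappa$-H\"older with constant $1$, and at most one is nonzero at any point. Hence $f_{\bm\xi}\in\mathcal H_\kappa$, and its entries equal $\xi_j\Delta^\kappa/2$ on $O_j$.

(a) Choose $\Delta\asymp b^{-1/D}$ with $n>b$. The $2^n$ functions $f_{\bm\xi}$ are pairwise $\Delta^\kappa$ apart. Since $|\mathcal M|<2^n$, one of them has distance at least $\Delta^\kappa/2$ from all of $\mathcal M$.

(b) We use Theorem~2.2 of \citet{gj}: a class with $p$ real parameters, whose membership test is a Boolean combination of at most $n_1$ polynomial inequalities of degree at most $n_2$, has VC dimension at most $2p\log_2(8en_1n_2)$.

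Discarding unused parameters, we may assume $p=O(r)$. Choose $\Delta$ with $(2\Delta)^{-D}/N!=C'pr\log r$, where $C'$ is a large constant, and suppose that $\err(\mathcal M)<\Delta^\kappa/4$. Fix one point in each orbit. The first output entry then realizes all sign patterns on these $n$ points with margin $\Delta^\kappa/4$.

We replace the softmax by a piecewise rational function, following \citet{cmv}. Let $T_\ell$ be the Taylor polynomial of $e^u$ of degree $\ell$. For $0\le u\le\ell/6$,
\[
0\le\frac1{T_\ell(u)}-e^{-u}\le\frac{u^{\ell+1}}{(\ell+1)!}\le2^{-\ell}.
\]
Both functions are positive and decreasing, so their difference is at most $2e^{-\ell/6}$ for all $u\ge0$. In each softmax, subtract the largest logit and replace $e^{-u}$ by $1/T_\ell(u)$. The normalizing sum is at least $1$, so the output changes by $O(e^{-\ell/6})$.

Within distance $1$ of the exact values, each operation is $O(\exp(ar^a))$-Lipschitz. The final output therefore changes by at most $\exp(O(r^{a+1})-\ell/6)$. This is smaller than the margin for some $\ell=O(r^{a+1}+\log C')$, so the modified computation still shatters the $n$ points. It makes $O(r)$ comparisons, and on each branch all values are rational functions of degree $\ell^{O(r)}$. The cited theorem, with $n_1=2^{O(r)}$ and $n_2=\ell^{O(r)}$, gives $n=O(pr\log\ell)$. This contradicts $n\ge C'pr\log r$ when $C'$ is large.
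\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
In (i) there are $2^{O(rB)}$ models, so part (a) applies. In (ii) and (iii), evaluation takes $O(r)$ operations. The timestep encodings are constants, and $\mathrm{SiLU}(t)=t\cdot\mathrm{softmax}(t,0)_1$. Attention averages its values, so each sub-layer multiplies $1+\|\mX\|$ by at most $\exp(\mathrm{poly}(r))$. All intermediate values are therefore at most $\exp(\mathrm{poly}(r))$. Part (b) applies with $p=O(r)$ in (ii) and with $p=O(1)$ in (iii).
\end{proof}

\end{document}
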